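# The period of a splitting algorithm built from nonexpansive mappings and resolvents in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study all algorithms whose step is formed from finitely many nonexpansive mappings and resolvents of m-accretive operators by compositions and convex combinations with fixed coefficients. An operator may be used several times. To each such scheme we attach an integer $g\ge0$, computed from a finite Markov chain. If $g\ge1$, then every bounded orbit in every normed space satisfies $\|x_{n+g}-x_n\|=O(n^{-1/2})$, and the exponent is optimal. Conversely, every positive divisor of $g$ (every positive integer if $g=0$) is the length of a cycle for suitable operators on a finite-dimensional space. Hence bounded orbits are asymptotically regular for all operators and all normed spaces exactly when $g=1$. We extend this criterion to anchored algorithms with slowly varying coefficients, and apply it to forward–backward splitting, multistep fixed point methods and symmetrized products of resolvents.

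**Mathematics Subject Classification** 47H06 · 47H09 · 47J26 · 60J10

## 1 Introduction

Many problems of nonlinear analysis ask for a fixed point of a nonexpansive mapping $S$, a zero of a sum $A+B$ of monotone operators, or a point with both properties. For an inverse strongly monotone $A$ and a maximal monotone $B$ in a Hilbert space, Dadashi and Postolache [10] considered the algorithms

$$z_{n+1}=\alpha_nz_n+\beta_nJ^B_{\lambda_n}(z_n-\lambda_nAz_n)+\gamma_ne_n, \tag{1.1}$$

$$x_{n+1}=\alpha_nSx_n+\beta_nJ^B_{\lambda_n}(x_n-\lambda_nAx_n)+\gamma_ne_n, \tag{1.2}$$

where $\alpha_n+\beta_n+\gamma_n=1$. The main step for (1.1) is asymptotic regularity, that is, $\|z_{n+1}-z_n\|\to0$. They obtain it from a lemma of Suzuki [21], which holds in every Banach space but needs the term $\alpha_nz_n$. This term is absent from (1.2). They therefore compare (1.2) with (1.1), assuming that $\sum\alpha_n<\infty$ or $\alpha_n/\gamma_n\to0$. Neither assumption is compatible with their requirement $\inf\alpha_n>0$.

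In a Hilbert space one can argue with the inner product instead. Still, the passage from (1.1) to (1.2) raises a question. *In which ways can nonexpansive mappings, forward steps and resolvents be combined so that asymptotic regularity holds without any help from the geometry of the space?*

Several cases are known. Ishikawa [12] proved that bounded orbits of $(1-\omega)I+\omega S$, $0<\omega<1$, are asymptotically regular in every Banach space. Baillon and Bruck [3] obtained the rate $n^{-1/2}$; see also Cominetti et al. [8]. Bravo and Cominetti [5] and Bravo et al. [4] derived tight bounds for Mann iterations of one mapping by optimal transport. Reich and Shafrir [19] treated one firmly nonexpansive mapping, in particular one resolvent, and Nicolae [17] made their result quantitative.

On the other hand, Bruck and Reich [6] and Badea and Lyubich [2] gave products of norm one projections whose iterates diverge in finite-dimensional spaces with the maximum norm. Their positive results require assumptions on the space or on the projections. We know of no criterion that covers general combinations.

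In this paper, we answer the question for all schemes built by compositions and convex combinations. The answer is given by one integer $g$, the *period* of the scheme. If $g\ge1$, then $\|x_{n+g}-x_n\|=O(n^{-1/2})$ along every bounded orbit. The possible lengths of cycles are exactly the positive divisors of $g$.

Every $g\ge0$ occurs, and $g$ cannot in general be found by testing linear operators. It may also depend on the exact step sizes. For example,

$$\tfrac12\big(J^M_\lambda J^B_\mu+J^B_\lambda J^M_\mu\big)$$

has period $1$ if $\mu=\lambda/2$. For every other $\mu$, including $\mu=\lambda$, suitable spaces and operators give cycles of any prescribed length. Our criterion concerns all normed spaces at once, and more schemes may be regular in a particular space. Negative coefficients, as in reflections or inertial terms, are not covered.

The use of couplings to bound distances between iterates, and of dual transport potentials to build examples in $\ell^\infty$, comes from [3,5,8]. We combine it with lumping of Markov chains [13], also called probabilistic bisimulation [14]. The operator $\Phi$ in Sect. 2 is the one whose least fixed point defines bisimulation distances [7,11]; we need its greatest fixed point among pseudometrics. The term "diamond" is taken from symbolic dynamics [15].

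Section 2 collects the tools. In Sect. 3, we define the period, prove the classification and treat anchored algorithms. In Sect. 4, we compute the period for several families of methods, including the step of (1.2).

## 2 Preliminaries

Throughout, $X$ is a real normed space, $F(T)$ is the fixed point set of a mapping $T$, and $\ell^\infty_D$ is $\mathbb R^D$ with the maximum norm.

**Definition 2.1** A set $B\subset X\times X$ is *accretive* if

$$\|x-y\|\le\|x-y+t(u-v)\|\qquad\text{for all }(x,u),(y,v)\in B,\ t>0.$$

It is *m-accretive* if, in addition, $I+\lambda B$ is onto for every $\lambda>0$. Its resolvents $J^B_\lambda=(I+\lambda B)^{-1}$ are then nonexpansive mappings of $X$ into itself.

In a Hilbert space, the m-accretive operators are the maximal monotone ones, and $A$ is $\alpha$-inverse strongly monotone exactly when $R=I-2\alpha A$ is nonexpansive. We use the latter condition in every normed space. For $0<\lambda\le2\alpha$, the forward step is then a convex combination:

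$$I-\lambda A=(1-\theta)I+\theta R,\qquad \theta=\lambda/(2\alpha). \tag{2.1}$$

The definition of the resolvent gives the identity

$$J^B_\lambda x=J^B_\tau\Big(\frac\tau\lambda x+\Big(1-\frac\tau\lambda\Big)J^B_\lambda x\Big),\qquad\lambda,\tau>0. \tag{2.2}$$

**Lemma 2.2** [9,16] *Let $X=\ell^\infty_D$. Every nonexpansive mapping from a subset of $X$ into $X$ has a nonexpansive extension to $X$. Every accretive set $\Gamma\subset X\times X$ containing $(0,0)$ is contained in an m-accretive operator.*

*Proof* The first assertion is McShane's theorem, applied to each coordinate. For the second, extend $y+\varepsilon q\mapsto y$, $(y,q)\in\Gamma$, to a nonexpansive mapping $R_\varepsilon$ on $X$. The operator $(I-R_\varepsilon)/\varepsilon$ is m-accretive. Its resolvent of order $1$ fixes $0$ and sends $y+\varepsilon q+q$ to $y+\varepsilon q$.

By the Arzelà–Ascoli theorem, these resolvents converge locally uniformly to a mapping $J$ along some sequence $\varepsilon\to0$. The set $B=\{(Jx,x-Jx):x\in X\}$ is accretive and contains $\Gamma$, and $I+B$ is onto. In a Banach space, this implies m-accretivity. □

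Let $\mu,\nu$ be probability vectors on a finite set $V$. A *coupling* of $\mu$ and $\nu$ is a probability vector $\pi$ on $V\times V$ with these marginals. For a function $h$ on $V\times V$, put

$$W_h(\mu,\nu)=\min_\pi\sum_{u,v}\pi(u,v)h(u,v).$$

**Lemma 2.3** [25] *If $h$ is a pseudometric, then $W_h(\mu,\nu)$ is the maximum of $\sum_uf(u)(\mu(u)-\nu(u))$ over all $f$ such that $|f(u)-f(v)|\le h(u,v)$ for all $u,v$.*

**Definition 2.4** A *labelled chain* consists of a finite set $V$, a stochastic matrix $P$ on $V$ with rows $P(u,\cdot)$, and a label for each state. An equivalence relation on $V$ is a *lumping* if any two related states $u,v$ have the same label and satisfy $P(u,E)=P(v,E)$ for every class $E$.

The equivalence relation generated by all lumpings is again a lumping. We call it the *coarsest lumping*.

For $h\colon V\times V\to[0,1]$, define

$$\Phi h(u,v)=\begin{cases}W_h\big(P(u,\cdot),P(v,\cdot)\big)&\text{if $u$ and $v$ have the same label},\\ 1&\text{otherwise.}\end{cases}$$

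**Lemma 2.5** *Every labelled chain has a pseudometric $d\le1$ with $\Phi d=d$ and the following property. If $d(u,v)=0$, then there are paths $u=u_0,\dots,u_t$ and $v=v_0,\dots,v_t$ of positive probability such that $u_t=v_t$ and $d(u_r,v_r)=0$ for all $r$.*

*Proof* The operator $\Phi$ is monotone and continuous. By Lemma 2.3, it preserves the class of pseudometrics bounded by $1$. If $d_0$ is the discrete metric, then $\Phi^kd_0$ therefore decreases to a pseudometric $d$ with $\Phi d=d$. Suppose that $h\colon V\times V\to[0,1]$ vanishes on the diagonal and $h\le\Phi h$. Then $h\le\Phi^kd_0$ for all $k$, and so $h\le d$.

Let $\mathcal D$ be the set of pairs with $d(u,v)=0$ for which the required paths do not exist. It contains no diagonal pair. Choose $\varepsilon\in(0,1]$ not exceeding any positive value of $d$, and put $h=d+\varepsilon\mathbf 1_{\mathcal D}$.

Outside $\mathcal D$, we have $h=d=\Phi d\le\Phi h$. Let $(u,v)\in\mathcal D$ and $P(u,u')P(v,v')>0$. Then either $d(u',v')>0$ or $(u',v')\in\mathcal D$, so $h(u',v')\ge\varepsilon$. Hence $\Phi h(u,v)\ge\varepsilon=h(u,v)$. It follows that $h\le d$, so $\mathcal D$ is empty. □

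The next estimate is classical; see [20].

**Lemma 2.6** *Let $Z_r=\xi_1+\dots+\xi_r$, where the $\xi_r$ are independent, identically distributed, symmetric and of finite variance. Suppose that their support generates the group $g\mathbb Z$, where $g\ge1$ is an integer. Then $\mathbb P(Z_1,\dots,Z_n\ne g)=O(n^{-1/2})$.*

*Proof* Put $p_n=\mathbb P(Z_1,\dots,Z_n\ne0)$. Decomposing according to the last visit to $0$, we get

$$1=\sum_{k=0}^n\mathbb P(Z_k=0)\,p_{n-k}\ge p_n\sum_{k=0}^n\mathbb P(Z_k=0).$$

By symmetry and the inequalities of Chebyshev and Cauchy–Schwarz,

$$\mathbb P(Z_{2k}=0)=\sum_z\mathbb P(Z_k=z)^2\ge c/\sqrt k$$

for some $c>0$. Hence $p_n=O(n^{-1/2})$. There is a path from $0$ to $-g$, of some probability $c'>0$, which does not return to $0$. Therefore $c'\,\mathbb P(Z_1,\dots,Z_n\ne g)\le p_n$. □

**Lemma 2.7** [18] *Let $X$ be a uniformly smooth Banach space with duality mapping $\mathcal J$, and let $T\colon X\to X$ be nonexpansive with $F(T)\neq\emptyset$. There is a unique sunny nonexpansive retraction $Q$ onto $F(T)$. If $q=Q(0)$ and $\{x_n\}$ is bounded with $x_n-Tx_n\to0$, then*

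$$\limsup_{n\to\infty}\langle-q,\mathcal J(x_n-q)\rangle\le0.$$

*Proof* By [18], $Q$ exists and the solutions of $z_t=(1-t)Tz_t$ converge to $q$ as $t\downarrow0$. Accretivity of $I-T$ gives

$$\tfrac t{1-t}\langle-z_t,\mathcal J(x_n-z_t)\rangle\le\langle x_n-Tx_n,\mathcal J(x_n-z_t)\rangle.$$

Thus $\limsup_n\langle-z_t,\mathcal J(x_n-z_t)\rangle\le0$. Now let $t\downarrow0$ and use the uniform continuity of $\mathcal J$ on bounded sets. □

**Lemma 2.8** [26] *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

## 3 Main results

We first describe the algorithms under consideration.

**Definition 3.1** A *scheme* with $N\ge1$ stages is a list of instructions

$$y_0=x,\qquad y_i=L_i\Big(\sum_{j=0}^{i-1}a_{ij}y_j\Big)\quad(1\le i\le N),\qquad Tx=\sum_{j=0}^Nb_jy_j, \tag{3.1}$$

where $(a_{ij})_{j<i}$ and $(b_j)$ are probability vectors. Each stage $i\ge1$ carries a label of one of two kinds:

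- a symbol $S$ for a nonexpansive mapping, in which case $L_i=S$;
- a symbol $B$ for an m-accretive operator, in which case $L_i=J^B_{\lambda_i}$ with a given $\lambda_i>0$.

Several stages may carry the same label, with equal or different step sizes. We require that every stage $j\ge1$ is used, that is, $b_j>0$ or $a_{ij}>0$ for some $i>j$.

A *realization* is a choice of a normed space $X$ and of an operator of the stated kind on $X$ for each symbol. Its *orbits* are the sequences $x_n=T^nx_0$.

In every realization, $Tx$ and each $y_i$ are nonexpansive functions of $x$. Forward steps are included through (2.1).

Suppose that $b_0=0$. We associate with the scheme a labelled chain on $V=\{1,\dots,N\}$. If there are resolvent stages, put $\tau=\frac13\min\lambda_i$, and put $\kappa_i=\tau/\lambda_i$ for each of them. Put $\kappa_i=1$ for the other stages. With $a_{ij}=0$ for $j\ge i$, define

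$$P_0(i,j)=(1-\kappa_i)\delta_{ij}+\kappa_ia_{ij},\qquad P_1(i,j)=\kappa_ia_{i0}b_j,\qquad P=P_0+P_1. \tag{3.2}$$

The matrix $P$ is stochastic. We denote its coarsest lumping by $\sim$.

Let $y_{i,n}$ be the value of stage $i$ computed from $x_n$. Since $x_n=\sum_jb_jy_{j,n-1}$, identity (2.2) yields

$$y_{i,n}=\widehat L_i\Big(\sum_{s=0}^1\sum_{j\in V}P_s(i,j)\,y_{j,n-s}\Big),\qquad n\ge1. \tag{3.3}$$

Here $\widehat L_i$ is $S$ or $J^B_\tau$, so it depends only on the label of $i$.

Draw an *arc* $i\xrightarrow{s}j$ of *delay* $s$ whenever $P_s(i,j)>0$. A *route* is a sequence of consecutive arcs, and its delay is the sum of their delays.

Any stage can be joined to any other by a route. Indeed, arcs of delay $0$ lead down to a stage $i$ with $a_{i0}>0$. From there, an arc leads to every $j$ with $b_j>0$. Every stage can be reached from such a $j$, because every stage is used.

A *diamond* is an ordered pair of routes $i_0\to\dots\to i_t$ and $j_0\to\dots\to j_t$, possibly equal, such that

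$$i_0=j_0,\qquad i_t=j_t,\qquad i_r\sim j_r\quad\text{for all }r.$$

Its *lag* is the delay of the first route minus the delay of the second. We can exchange the two routes, and we can connect two diamonds by a common route. Hence the lags form a subgroup of $\mathbb Z$.

**Definition 3.2** If $b_0=0$, the *period* of the scheme is the integer $g\ge0$ such that the lags of its diamonds form the group $g\mathbb Z$. If $b_0>0$, the period is $1$.

**Theorem 3.3** *Let a scheme have period $g\ge1$.*

(i) *In every realization, every bounded orbit satisfies $\|x_{n+g}-x_n\|=O(n^{-1/2})$.*

(ii) *There is a constant $K$, depending only on the scheme, such that in every realization*

$$\|x_{n+g}-x_n\|\le\frac{K\|x_0-p\|}{\sqrt n}\qquad\text{for all }p\in F(T),\ n\ge1.$$

(iii) *Some linear realization in $\ell^1$ has an orbit with $\inf_{n\ge1}\sqrt n\,\|x_{n+g}-x_n\|>0$.*

*Proof* For (i) and (ii), we may assume that $b_0=0$. Otherwise, add a stage $y_{N+1}=J^{B'}_1y_0$ with a new symbol $B'$, and move the weight $b_0$ to it. This stage has loops of delays $0$ and $1$, so the new scheme has period $1$. Taking $B'=0$ gives the original mapping $T$.

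First, we construct a Markov chain on the pairs $(i,j)$ with $i\sim j$. From $(i,j)$, choose a class $E$ with probability $P(i,E)=P(j,E)$. Then choose, independently, arcs $i\xrightarrow{s}i'$ and $j\xrightarrow{s'}j'$ ending in $E$, with probabilities

$$\frac{P_s(i,i')}{P(i,E)}\qquad\text{and}\qquad\frac{P_{s'}(j,j')}{P(j,E)}.$$

The unconditional probabilities of these arcs are $P_s(i,i')$ and $P_{s'}(j,j')$. Since $\widehat L_i=\widehat L_j$ is nonexpansive, (3.3) gives

$$\|y_{i,n}-y_{j,n'}\|\le\mathbb E\,\|y_{i',n-s}-y_{j',n'-s'}\|,\qquad n,n'\ge1. \tag{3.4}$$

Next, we show that the diagonal is recurrent. Fix a stage $k$ and start the pair chain $(i_t,j_t)$ at $(k,k)$. The choice of $E$ depends only on the current class. Hence, conditionally on the sequence of classes, the two routes are independent and identically distributed. By the Cauchy–Schwarz inequality,

$$\mathbb P(i_t=j_t)\ge1/N\qquad\text{for all }t.$$

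Thus some diagonal pair is recurrent. All diagonal pairs communicate, because both routes can follow the same arcs. They therefore lie in one closed communicating class $\mathcal K$.

The successive excursions from $(k,k)$ are independent and identically distributed. Their lengths have exponential tails, since $\mathcal K$ is finite. Let $\xi_r$ be the lag of the $r$th excursion. Its absolute value is at most the length of the excursion. Its law is symmetric, because the construction is invariant under exchange of the routes.

Every excursion is a diamond. Conversely, any diamond can be prolonged at both ends by common routes so as to begin and end at $k$. It is then a concatenation of excursions of positive probability. Hence the support of $\xi_r$ generates $g\mathbb Z$.

Let $\sigma_t$ and $\sigma'_t$ be the delays of the two routes after $t$ steps, and put

$$\zeta=\min\{t:\ i_t=j_t=k,\ \sigma_t-\sigma_t'=g\}.$$

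Let $L$ be the mean length of an excursion and $r=\lfloor n/(2L)\rfloor$. If $\zeta>n$, then either the first $r$ partial sums of the lags avoid $g$, or the first $r$ excursions take more than $n$ steps. The first event has probability $O(n^{-1/2})$ by Lemma 2.6. The second has probability $O(1/n)$ by Chebyshev's inequality. Therefore

$$\mathbb P(\zeta>n)\le\frac C{\sqrt{n+1}},\qquad n\ge0, \tag{3.5}$$

where $C$ depends only on the scheme.

Now take a bounded orbit. Its stages are bounded, so

$$\Delta=\sup\{\|y_{i,n}-y_{j,n'}\|:\ (i,j)\in\mathcal K,\ n,n'\ge0\}<\infty.$$

Fix $n$ and put

$$D_t=\|y_{i_t,\,n+g-\sigma_t}-y_{j_t,\,n-\sigma'_t}\|,\qquad0\le t\le n.$$

Since $\sigma_t,\sigma_t'\le t$, inequality (3.4) applies for $t<n$ and shows that $D_t$ is a submartingale. It is bounded by $\Delta$, and $D_\zeta=0$ if $\zeta\le n$. Optional stopping gives

$$\|y_{k,n+g}-y_{k,n}\|=D_0\le\mathbb E\,D_{\min\{\zeta,n\}}\le\Delta\,\mathbb P(\zeta>n).$$

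We multiply by $b_k$, sum over $k$ and use (3.5). This yields

$$\|x_{n+1+g}-x_{n+1}\|\le\frac{C\Delta}{\sqrt{n+1}},$$

which proves (i).

Let $p\in F(T)$, and let $p_i$ be the stages computed from $p$. By (3.4) for the constant orbit, the function $(i,j)\mapsto\|p_i-p_j\|$ is at most its mean after one step. Since $\mathcal K$ is a finite closed communicating class, the maximum principle shows that this function is constant on $\mathcal K$. It vanishes on the diagonal, so $p_i=p_j$ for all $(i,j)\in\mathcal K$. As $\|y_{i,n}-p_i\|\le\|x_0-p\|$, we obtain $\Delta\le2\|x_0-p\|$. This proves (ii) with $K=2C$.

Finally, we prove (iii) for the original scheme. Let $U$ be the right shift on $\ell^1(\mathbb N_0)$. Realize every mapping symbol by $U$ and every operator symbol by $I-U$, whose resolvents are $\sum_{r\ge0}\lambda^r(1+\lambda)^{-r-1}U^r$. Then $T$ is convolution with a probability distribution of positive mean and finite variance.

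Take $x_0=\delta_0$, so that $x_n$ is the $n$th convolution power. Apply Chebyshev's inequality at the midpoint of the means of $x_n$ and $x_{n+r}$. It gives a constant $C'>0$ such that $\|x_{n+r}-x_n\|\ge1$ whenever $n\ge1$ and $r\ge C'\sqrt n$. With $l=\lceil C'\sqrt n\,\rceil$, nonexpansiveness gives

$$1\le\|x_{n+lg}-x_n\|\le l\,\|x_{n+g}-x_n\|.$$

This proves (iii). □

The next theorem is the converse. Recall that every positive integer divides $0$.

**Theorem 3.4** *Let a scheme have period $g\ge0$, and let $m\ge1$ divide $g$. Then some realization in a space $\ell^\infty_D$ has an orbit of minimal period $m$. It can be chosen so that $0$ is a fixed point of each of its nonexpansive mappings and a zero of each of its accretive operators.*

*Proof* The case $m=1$ is trivial. Let $m\ge2$, so that $g\neq1$ and $b_0=0$. Consider the labelled chain on $\widehat V=V\times(\mathbb Z/m\mathbb Z)$ given by

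$$\widehat P\big((i,n),(j,n-s)\big)=P_s(i,j),\qquad s=0,1,$$

in which $(i,n)$ has the label of $i$. Write $\widehat P_u$ for the row of $u$, and let $d$ be the pseudometric given by Lemma 2.5.

First, we show that

$$d\big((1,k),(1,0)\big)=0\quad\Longrightarrow\quad m\mid k. \tag{3.6}$$

Let $\approx$ be the equivalence relation on $V$ generated by the pairs $(i,j)$ such that $d(u,v)=0$ for some $u=(i,n)$ and $v=(j,n')$. For such a pair, $\Phi d=d$ implies that the labels agree and that some coupling of $\widehat P_u$ and $\widehat P_v$ is concentrated on $\{d=0\}$. Hence $P(i,E)=P(j,E)$ for every class $E$ of $\approx$. Thus $\approx$ is a lumping, and $i\approx j$ implies $i\sim j$.

If $d((1,k),(1,0))=0$, the two paths in Lemma 2.5 therefore project to a diamond. They end at the same point of $\widehat V$, so the lag of this diamond is congruent to $k$ modulo $m$. The lag belongs to $g\mathbb Z\subset m\mathbb Z$, which proves (3.6).

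Next, we construct the space. Let $\mathcal F$ be the finite set of vertices of the polytope

$$\big\{f\colon\widehat V\to[-\tfrac12,\tfrac12]\ :\ |f(u)-f(v)|\le d(u,v)\text{ for all }u,v\big\}.$$

It contains the constant function $\frac12$. Put $X=\ell^\infty(\mathcal F)$ and $y_u=(f(u))_{f\in\mathcal F}$. For a probability vector $\mu$ on $\widehat V$, write $Y(\mu)=\sum_u\mu(u)y_u$. Since $d\le1$, each function in Lemma 2.3 belongs to the polytope after addition of a constant. Consequently,

$$\|Y(\mu)\|=\tfrac12,\qquad\|Y(\mu)-Y(\nu)\|=W_d(\mu,\nu).$$

In particular, if $u$ and $v$ have the same label, then

$$\|y_u-y_v\|=d(u,v)=\|Y(\widehat P_u)-Y(\widehat P_v)\|. \tag{3.7}$$

For $u=(i,n)$, define

$$x_n=\sum_{j\ge1}b_jy_{(j,n-1)},\qquad z_u=a_{i0}x_n+\sum_{1\le j<i}a_{ij}y_{(j,n)}.$$

Then $Y(\widehat P_u)=(1-\kappa_i)y_u+\kappa_iz_u$. We shall choose the operators so that $L_iz_u=y_u$.

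Let $S$ be a mapping symbol, and let $u$ range over the states with this label. Here $\kappa_i=1$. By (3.7) and $\|z_u\|=\|y_u\|=\frac12$, the assignment $z_u\mapsto y_u$, $0\mapsto0$ is a well-defined isometry. Lemma 2.2 extends it to a nonexpansive mapping $S$ on $X$.

Let $B$ be an operator symbol. For the states $u=(i,n)$ with this label, put $q_u=(z_u-y_u)/\lambda_i$, so that $Y(\widehat P_u)=y_u+\tau q_u$. We claim that the pairs $(y_u,q_u)$, together with $(0,0)$, form an accretive set.

Take two such states $u,v$. Choose an optimal coupling $\pi$ of $\widehat P_u$ and $\widehat P_v$, and a maximizing function $f\in\mathcal F$ in Lemma 2.3. Then

$$\sum_{u',v'}\pi(u',v')\big[d(u',v')-f(u')+f(v')\big]=0,$$

and all terms are nonnegative. By the choice of $\tau$,

$$\pi(u,v)\ge\widehat P(u,u)+\widehat P(v,v)-1\ge\tfrac13.$$

Hence $f(u)-f(v)=d(u,v)$. Together with (3.7), this shows that the $f$-coordinate of $y_u-y_v+t(q_u-q_v)$ equals $\|y_u-y_v\|$ at $t=0$ and at $t=\tau$. Being affine in $t$, it has this value for all $t$. This gives the accretivity inequality for $u$ and $v$.

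Likewise, the coordinate of $y_u+tq_u$ corresponding to the constant function $\frac12$ equals $\frac12=\|y_u\|$ for all $t$. The claim follows. Extend the set to an m-accretive operator $B$ by Lemma 2.2. Since $z_u=y_u+\lambda_iq_u$, we have $J^B_{\lambda_i}z_u=y_u$.

By induction on $i$, the stages computed from $x_n$ are the points $y_{(i,n)}$. Hence $Tx_n=x_{n+1}$, and $x_{n+m}=x_n$. If $x_k=x_0$, then $y_{(1,k)}=y_{(1,0)}$, and (3.6) gives $m\mid k$. Thus the minimal period is $m$. □

Combining the two theorems, we obtain the classification.

**Corollary 3.5** *Let a scheme have period $g$, and let $k\ge1$.*

(i) *The minimal periods of periodic orbits, over all realizations, are exactly the positive divisors of $g$.*

(ii) *We have $\|x_{n+k}-x_n\|\to0$ for all bounded orbits of all realizations if and only if $k\in g\mathbb Z$.*

(iii) *If $g\ge1$ and an orbit is relatively compact, then $\{x_{ng}\}$ converges to a fixed point of $T^g$.*

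*Proof* If $g\ge1$, then Theorem 3.3 forces $x_{n+g}=x_n$ on every periodic orbit. With Theorem 3.4, this proves (i). Sufficiency in (ii) follows from Theorem 3.3 and the triangle inequality. For necessity, apply Theorem 3.4 with $m=g$, or with $m=k+1$ if $g=0$. In (iii), a cluster point $z$ of $\{x_{ng}\}$ is fixed by $T^g$, and $\|x_{ng}-z\|$ is nonincreasing. □

**Remark 3.6** For rational coefficients, $g$ can be computed in polynomial time. To find $\sim$, start from the partition by labels. Split the classes according to the numbers $P(i,E)$, and repeat until nothing changes.

Next, for each $u\in\mathcal K$, choose a path of the pair chain from $(1,1)$ to $u$, and let $w(u)$ be its difference of delays. Then $g$ is the greatest common divisor of the numbers $w(u)+s-s'-w(v)$, taken over the transitions $u\to v$ in $\mathcal K$ with delays $s,s'$. Indeed, each of these numbers is a difference of two lags, and each lag is a sum of such numbers.

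We now add an anchor and errors, as in (1.1) and (1.2), and let the coefficients vary. Fix the stages and their labels. Identify a scheme with its vector $c$ of weights and step sizes, and write $T_c$ for its mapping. For a fixed averaged mapping, the strong convergence below is known [22]. The resonant weights used for the converse are in the spirit of [23].

**Theorem 3.7** *Let $\mathcal C$ be a nonempty compact set of schemes with the same stages and labels. Consider realizations in which the mappings $T_c$, $c\in\mathcal C$, have a common fixed point, and sequences*

$$x_{n+1}=(1-\gamma_n)T_{c_n}x_n+\gamma_ne_n \tag{3.8}$$

*subject to the following conditions:*

(a) *$\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$;*

(b) *$e_n\to0$;*

(c) *$c_n\in\mathcal C$ and $c_{n+1}-c_n\to0$.*

*Then $\|x_{n+1}-x_n\|\to0$ for all such realizations and sequences if and only if every scheme in $\mathcal C$ has period $1$.*

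*In that case, suppose also that $X$ is a uniformly smooth Banach space and that all $T_c$ have the same fixed point set $\Omega$. Then $\{x_n\}$ converges strongly to $Q_\Omega(0)$, where $Q_\Omega$ is the sunny nonexpansive retraction onto $\Omega$.*

*Proof* Assume that all periods are $1$, and let $p$ be a common fixed point. By induction,

$$\|x_n-p\|\le\rho:=\max\{\|x_0-p\|,\ \sup_k\|e_k-p\|\}.$$

Hence $x_{n+1}-T_{c_n}x_n\to0$. By (2.2),

$$\|J^B_\lambda x-J^B_\mu x\|\le|1-\mu/\lambda|\,\|x-J^B_\lambda x\|.$$

It follows that $T_{c'}\to T_c$ uniformly on bounded sets as $c'\to c$.

Suppose that $c_{n_k}\to c$, and fix $r\ge1$. By (c), $c_{n_k-i}\to c$ for $0\le i\le r$. Therefore $x_{n_k}-T_c^rx_{n_k-r}\to0$, and Theorem 3.3(ii) gives

$$\limsup_{k\to\infty}\|x_{n_k}-T_cx_{n_k}\|\le\frac{K\rho}{\sqrt r},$$

where $K$ is the constant of the scheme $c$. Letting $r\to\infty$, we obtain

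$$x_{n_k}-T_cx_{n_k}\to0. \tag{3.9}$$

Thus $x_{n_k+1}-x_{n_k}\to0$. Since $\mathcal C$ is compact, $x_{n+1}-x_n\to0$.

Under the additional assumptions, put $q=Q_\Omega(0)$. Choose a subsequence along which $\langle-q,\mathcal J(x_n-q)\rangle$ tends to its upper limit and $c_n$ converges. By (3.9) and Lemma 2.7, this upper limit is nonpositive. Moreover,

$$\|x_{n+1}-q\|^2\le(1-\gamma_n)\|x_n-q\|^2+2\gamma_n\langle e_n-q,\mathcal J(x_{n+1}-q)\rangle.$$

Lemma 2.8 yields $x_n\to q$.

Conversely, let some $c\in\mathcal C$ have period different from $1$. Theorem 3.4 gives an orbit $\{\bar x_n\}$ of $T_c$ of minimal period $m\ge2$, in a realization where all schemes of $\mathcal C$ have a common fixed point. Conjugating the operators by a translation, we may assume that $\bar x_0=0$.

Take $c_n=c$, $e_n=0$ and $x_0=0$. Put $\gamma_n=1/(n+2)$ if $m\mid n+1$, and $\gamma_n=\varepsilon2^{-n}$ otherwise, where $0<\varepsilon<1$. Then (a)–(c) hold, and

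$$\|x_{n+1}-\bar x_{n+1}\|\le\|x_n-\bar x_n\|+\gamma_n\|\bar x_{n+1}\|.$$

The last term vanishes when $m\mid n+1$. Hence $\|x_n-\bar x_n\|\le2\varepsilon\max_k\|\bar x_k\|$ for all $n$. For small $\varepsilon$, the numbers $\|x_{n+1}-x_n\|$ stay away from $0$. □

## 4 Applications

We now compute the period for several families of algorithms. The first result settles all schemes that call each operator once per step.

**Theorem 4.1** *Each of the following conditions implies that a scheme has period $1$:*

(1) *$b_0>0$;*

(2) *some resolvent stage $i$ has $a_{i0}>0$ and $b_i>0$;*

(3) *some stages $1\le j<i$ have $a_{i0}>0$, $a_{ij}>0$ and $b_j>0$.*

*If none of them holds and $\sim$ is equality, then the period is $0$. The relation $\sim$ is equality, in particular, when all labels are distinct.*

*Proof* Let $b_0=0$. By (3.2), (2) or (3) holds exactly when some ordered pair of stages is joined by arcs of both delays. These two arcs form a diamond of lag $1$. If there is no such pair and $\sim$ is equality, then the two routes of every diamond coincide. □

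For $0<\omega<1$, the step of (1.2) without its anchor is the scheme

$$y_1=Sx,\qquad y_2=Rx,\qquad y_3=J^B_\lambda\big((1-\theta)x+\theta y_2\big),\qquad Tx=\omega y_1+(1-\omega)y_3, \tag{4.1}$$

with $R$ and $\theta$ as in (2.1). By Theorem 4.1, its period is $1$ for $\lambda<2\alpha$ and $0$ for $\lambda=2\alpha$. If the resolvent is followed by the resolvent of a second operator, the period becomes $0$ for every $\lambda\in(0,2\alpha]$.

**Corollary 4.2** *Let $S$ and $I-2\alpha A$ be nonexpansive on $X$, let $B$ be m-accretive, and let $\Omega=F(S)\cap(A+B)^{-1}(0)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2), with $\alpha_n+\beta_n+\gamma_n=1$. Assume (a), (b) and, for some $\varepsilon>0$,*

$$\alpha_n,\beta_n\ge\varepsilon,\qquad\varepsilon\le\lambda_n\le2\alpha-\varepsilon,\qquad\alpha_{n+1}-\alpha_n\to0,\qquad\lambda_{n+1}-\lambda_n\to0.$$

*Then $\|x_{n+1}-x_n\|\to0$. If $X$ is a uniformly smooth and strictly convex Banach space, then $x_n\to Q_\Omega(0)$.*

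*Proof* Apply Theorem 3.7 to the schemes (4.1) with $\varepsilon\le\omega\le1-\varepsilon$ and $\varepsilon\le\lambda\le2\alpha-\varepsilon$, taking $\omega_n=\alpha_n/(1-\gamma_n)$. The mapping $G=J^B_\lambda(I-\lambda A)$ has fixed point set $(A+B)^{-1}(0)$, so $\Omega\subset F(T)$. For $x\in F(T)$ and $p\in\Omega$,

$$\|x-p\|\le\omega\|Sx-p\|+(1-\omega)\|Gx-p\|\le\|x-p\|.$$

In a strictly convex space, this forces $Sx=Gx=x$. Hence $F(T)=\Omega$. □

Next, we consider multistep methods for a single mapping.

**Theorem 4.3** *Suppose that all stages carry the same mapping symbol $S$. Replacing $S$ by multiplication by a scalar $z$ turns $T$ into multiplication by a polynomial in $z$. If $\mathcal E$ is the set of exponents occurring in this polynomial, then*

$$g=\frac{\gcd\{m-m':\ m,m'\in\mathcal E\}}{\gcd\mathcal E}.$$

*Proof* If $b_0>0$, then $0\in\mathcal E$ and both sides equal $1$. Let $b_0=0$. All stages are related by $\sim$, so any two routes with the same length and the same ends form a diamond. It suffices to consider routes from stage $1$ to itself.

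Call $i_1>\dots>i_m$ a *round* of size $m$ if $b_{i_1}a_{i_1i_2}\cdots a_{i_m0}>0$. The sizes of rounds are exactly the elements of $\mathcal E$. A route from stage $1$ to itself with delay $k\ge1$ passes through $k$ rounds, the last of which ends at $1$. Its length is the sum of their sizes. Conversely, any list of rounds gives such a route after we append a fixed round ending at $1$.

Hence the lags are the sums $\sum_{m\in\mathcal E}k_m$ with $k_m\in\mathbb Z$ and $\sum_m k_mm=0$. Fix $m_0\in\mathcal E$, and let $h$ be the numerator in the statement. Since

$$\sum_m k_mm=m_0\sum_m k_m+\sum_m k_m(m-m_0),$$

an integer $k$ is a lag exactly when $km_0\in h\mathbb Z$. Thus $g=h/\gcd(h,m_0)=h/\gcd\mathcal E$. □

In particular, $\frac12(S+S^{g+1})$ has period $g$, so every period occurs. With constant parameters in $(0,1)$, the iteration of Agarwal et al. [1] has $\mathcal E=\{1,2\}$, and that of Thakur et al. [24] has $\mathcal E=\{2,3\}$. Their bounded orbits therefore satisfy $\|x_{n+1}-x_n\|=O(n^{-1/2})$ in every normed space.

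With two mappings, linear operators no longer determine the period.

**Example 4.4** Consider the scheme

$$y_1=Sx,\qquad y_2=Sy_1,\qquad y_3=S'x,\qquad Tx=\tfrac13(y_1+y_2+y_3).$$

Since $P(1,3)=\frac13$ and $P(2,3)=0$, the relation $\sim$ is equality. Theorem 4.1 gives $g=0$, so cycles of every length occur. If $S$ is linear, however, then

$$Tx=\tfrac16Sx+\tfrac12S\big(\tfrac13x+\tfrac23Sx\big)+\tfrac13S'x,$$

and the scheme on the right satisfies condition (3). Thus all bounded orbits are asymptotically regular whenever $S$ is linear.

Our last application shows that the period can depend on exact relations between the step sizes.

**Theorem 4.5** *Let $B$ and $M$ be distinct operator symbols, and let $0<\omega<1$. The scheme*

$$T=\omega\,J^M_{\lambda_2}J^B_{\lambda_1}+(1-\omega)\,J^B_{\lambda_4}J^M_{\lambda_3}$$

*has period $1$ if*

$$\lambda_1=\omega\lambda_4\qquad\text{and}\qquad\lambda_3=(1-\omega)\lambda_2, \tag{4.2}$$

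*and period $0$ otherwise.*

*Proof* Number the stages by their step sizes. The arcs of delay $0$ are the four loops, $2\to1$ and $4\to3$. The arcs of delay $1$ lead from each of $1,3$ to each of $2,4$. No condition of Theorem 4.1 holds.

Among distinct stages, a lumping can relate only $1$ with $4$ and $2$ with $3$. Since $P(1,2)>0=P(4,2)$ and $P(2,1)>0=P(3,1)$, it relates both pairs or neither. The partition $\{1,4\},\{2,3\}$ is a lumping exactly when $\kappa_1\omega=\kappa_4$ and $\kappa_3(1-\omega)=\kappa_2$, which is (4.2).

If (4.2) fails, then $\sim$ is equality, and Theorem 4.1 gives $g=0$. If (4.2) holds, then the routes

$$3\xrightarrow{1}2\xrightarrow{0}1\xrightarrow{1}4\qquad\text{and}\qquad3\xrightarrow{0}3\xrightarrow{1}4\xrightarrow{0}4$$

form a diamond of lag $1$. □
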